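# RAW EXAMPLES ARE ORDER-OPTIMAL MESSAGES FOR FEDERATED LEARNING OF WIDE NETWORKS FROM NOISY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated learning aims to train as well as on pooled data while transmitting far less than the data. We show that for wide neural networks this is impossible in the worst case, even with i.i.d. clients, unlimited local computation, unlimited interaction, and a free downlink. Consider fully connected ReLU classifiers with $m$ input bits, at least three hidden layers of width at least $4m$, eight-bit weights, and $p$ parameters. Let $K$ clients hold $n$ examples each and send $B$ bits in total, where $B$ suffices to send one model and $m\ge C\log^2(pKn)$. We prove that, once it is below a constant, the minimax excess error is of order
$$\sqrt{p\,/\min\{Kn,\ n+B/m\}}.$$
This holds up to a factor $O(\sqrt{\log 2n})$ in general, and up to constants when $B\ge mn\log 2n$. The rate is attained by training on one client or by uploading raw examples. The lower bound allows any output predictor and also applies to the information that the messages reveal about the data. With logarithmically many clients and at least $Cp$ examples, it implies that finding a global minimizer of the training error costs a constant fraction of the dataset. The main step is an $\Omega(d^2/\varepsilon^2)$ bound for learning $d$-bit parities with label bias $\varepsilon$ when each client holds nearly enough examples to learn alone. For two clients with arbitrary data, we also show that $\varepsilon$-optimal training of a single threshold neuron costs $\widetilde\Theta(d^2/\varepsilon^2)$ bits.

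## 1 INTRODUCTION

Federated learning (FL) replaces the exchange of examples by the exchange of messages computed from them. BlackBoxFL (Anonymous, 2026) takes this far. Its clients spend many local evaluations searching their own losses, and send only short candidates and votes. An idealized version converges to the global optimum, with no bound on the total communication. This raises a question that does not depend on the protocol. If local search is free, how many bits does it take to match the globally optimal neural network?

For simple statistical models, summaries are much cheaper than data. A $p$-dimensional Gaussian mean can be estimated at the pooled rate with about $Kp$ bits, however many examples each client holds (Zhang et al., 2013; Braverman et al., 2016). For black-box Lipschitz losses, one-shot protocols need communication exponential in the dimension to improve substantially on a single client (Sharifnassab et al., 2021). Neither result answers the question. A network has no evident short summary of its data. Its loss is also not a black box, because clients can always send the examples themselves.

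That last option reaches excess error $\varepsilon$ with $O(p/\varepsilon^2)$ examples, or $O(pm/\varepsilon^2)$ bits. The lower bounds we know fall well short of this. Kane et al. (2019) prove $\widetilde\Omega(1/\varepsilon)$ for adversarially split data. Bounds for finding a biased coordinate (Shamir, 2014; Braverman et al., 2016) weaken in proportion to the local sample size. The parity bound of Steinhardt et al. (2016) gives each party one example. Appendix A discusses further work. The difficulty is that a client with many examples can combine them before it speaks.

**Main contributions.** We show that combining examples does not help in the worst case, until a client has nearly enough of them to learn alone.

- For the wide networks of Section 2, suppose i.i.d. clients hold at most $cp/(\varepsilon^2\log(1/\varepsilon))$ examples each and $m\ge C\log^2(p/\varepsilon)$. Then excess error $O(\varepsilon)$ requires $\Omega(pm/\varepsilon^2)$ bits, for any number of clients (Theorem 4.1). This matches raw upload up to a constant.
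- This gives the trade-off among model size, input size, clients, examples and bits stated in the abstract (Theorem 4.2), and a lower bound for global training-error minimization (Corollary 4.3).
- For two clients with arbitrary data, raw upload is optimal up to logarithms already for one neuron, provided the output must be a neuron (Theorem 4.4).

## 2 Problem Formulation

Logarithms are to base two. The letters $c,C$ denote positive absolute constants that may change between statements.

**Federated objective.** Each of $K$ clients holds $n$ independent examples from one unknown distribution $P$ on $\{0,1\}^m\times\{0,1\}$. The *excess error* of a predictor is its misclassification probability minus the smallest one in a class $\mathcal H$.

**Assumption 2.1** (Architecture)**.** *$\mathcal H$ consists of the signs of fully connected ReLU networks with $m$ inputs and $L\ge3$ hidden layers of width $w\ge4m$. Weights are signed eight-bit integers, and biases are integers in $[-w,w]$.*

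The number of parameters is $p=\Theta(Lw^2)$, and $\log|\mathcal H|=O(p)$. Quantization matters only for upper bounds. The distributions in Theorem 4.1 have their Bayes classifier in $\mathcal H$, so that theorem holds for every larger class, including real weights.

**Communication measure.** The transcript and public coins determine which client sends the next bit. That bit is any function of the transcript, the public coins, and the client's data and private coins. At most $B$ bits are sent, and everyone sees them, so the downlink is free. The output is any function of the final transcript $\Pi$ and the public coins. It need not belong to $\mathcal H$. This model includes BlackBoxFL, compressed gradient methods, and seed-based zero-order methods.

The *leakage* of a protocol under $P$ is
$$\mathcal I(P)=I(\Pi;\ \text{all examples}\mid\text{public coins})\le B .$$
Let $\mathcal R(K,n,B)$ be the infimum over protocols of the supremum over $P$ of the expected excess error.

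## 3 The Raw-Data Protocol

Assume $B\ge\lceil\log|\mathcal H|\rceil$. Our benchmark is the following.

> **Algorithm 1** Train alone or upload
>
> 1. If $B\le n(m+1)$, client 1 sends a minimizer of its own training error over $\mathcal H$.
> 2. Otherwise the clients upload $\min\{Kn,\lfloor B/(m+1)\rfloor\}$ examples, and the server minimizes the error on them.

The algorithm uses $\Omega(\min\{Kn,n+B/m\})$ examples. Uniform convergence for finite classes therefore gives
$$\mathcal R(K,n,B)\le C\sqrt{p/\min\{Kn,\ n+B/m\}}. \tag{1}$$

## 4 Global Optimization Limits

Let $\mathcal P_\varepsilon$ be the family of distributions with uniform inputs and labels given by some $h\in\mathcal H$, flipped independently with probability $(1-\varepsilon)/2$.

**Theorem 4.1** (Communication and leakage)**.** *Let Assumption 2.1 hold, let $0<\varepsilon\le1/4$, and suppose*
$$n\le \frac{c\,p}{\varepsilon^2\log(1/\varepsilon)},\qquad m\ge C\log(1/\varepsilon)\log(pB).$$
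*If a $B$-bit protocol, with any number of clients, has expected excess error at most $\varepsilon/8$ on all of $\mathcal P_\varepsilon$, then for some $P\in\mathcal P_\varepsilon$,*
$$B\ \ge\ \mathcal I(P)\ \ge\ c\,pm/\varepsilon^2 .$$
*The same holds for a protocol that outputs label probabilities whose expected cross-entropy is within $\varepsilon^2/8$ nats of the Bayes value.*

For the bound on $B$ alone, the condition on $m$ can be replaced by $m\ge C\log^2(p/\varepsilon)$, since only budgets $B\le pm/\varepsilon^2$ need to be excluded.

**Theorem 4.2** (Minimax rate)**.** *Under Assumption 2.1, if $B\ge\lceil\log|\mathcal H|\rceil$ and $m\ge C\log^2(pKn)$, then*
$$c\min\left\{1,\sqrt{\frac{p}{\min\{Kn,\ n\log 2n+B/m\}}}\right\}\le\mathcal R(K,n,B)\le C\sqrt{\frac{p}{\min\{Kn,\ n+B/m\}}}.$$

Thus, once $B\ge mn\log 2n$, every $m$ bits of messages are worth at most a constant number of raw examples.

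**Corollary 4.3** (Global training on an i.i.d. split)**.** *Under Assumption 2.1, let $N=Kn\ge Cp$, $K\ge C\log(N/p)$, and $m\ge C\log^2N$. Suppose that for every $P$ a protocol returns a member of $\mathcal H$ whose pooled training error is, in expectation, within $\sqrt{p/N}$ of the global minimum. Then $B\ge cNm$.*

The whole dataset has $N(m+1)$ bits. A protocol with a small payload per cycle can meet this guarantee only by running long enough to send a constant fraction of that amount.

The results above need a wide network and limited local data. With heterogeneous data, global optimization is expensive without either condition.

**Theorem 4.4** (One neuron, two clients)**.** *Let $d\ge C$ and $2^{-cd}\le\varepsilon\le c$. Two clients hold arbitrary datasets of equal size, consisting of labeled points of $\mathbb Z^d$ with $O(d)$ bits each. Any protocol that, with probability $2/3$, outputs an affine threshold function with pooled training error within $\varepsilon$ of the minimum sends at least $d^2/(\varepsilon^2\log^C(d/\varepsilon))$ bits.*

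Uploading $O(d/\varepsilon^2)$ random examples solves this problem with $O(d^2/\varepsilon^2)$ bits. Appendix F proves the first three results, and Appendix G proves the last.

## 5 Communication Cost of Noisy Parities

**Hard family.** Split an input into a vector $u\in\mathbb F_2^d$ and the remaining bits, called its *address*. The address determines a uniform group index $g\in[G]$. Given secrets $\theta_1,\dots,\theta_G\in\mathbb F_2^d$, the clean label is $\langle\theta_g,u\rangle\bmod 2$.

**Lemma 5.1** (Embedding)**.** *Under Assumption 2.1, if $m\ge C\log p$, then $\mathcal H$ contains this family for $d=\lfloor m/2\rfloor$ and some $G$ with $cp\le Gd\le p$.*

Write $z=(u,y)\in\mathbb F_2^{d+1}$ and $e_\theta(z)=(-1)^{y+\langle\theta,u\rangle}$. Within a group with secret $\theta$, an example has density $1+\varepsilon e_\theta(z)$ relative to the uniform law.

**What a transcript reveals.** Consider one client's examples $z_1,\dots,z_r$ in one group. Identify subsets $S\subseteq[r]$ with vectors of $\mathbb F_2^r$, and put $z_S=\sum_{j\in S}z_j$. For a subspace $\mathcal C\subseteq\mathbb F_2^r$, let $I=\{j:\{j\}\in\mathcal C\}$ and $J=[r]\setminus I$.

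A law $\mu$ of $(z_1,\dots,z_r)$ is *regular of rank $k$* if some $k$-dimensional $\mathcal C$ satisfies:

- **(R1)** $z_S$ is almost surely constant for each $S\in\mathcal C$.
- **(R2)** $\mu(z_S=v)\le2^{-d/4}$ for each $S\notin\mathcal C$ and each $v$.
- **(R3)** $\dim\{S\in\mathcal C:S\subseteq X\}\le|X|/2$ for each $X\subseteq J$.

**Lemma 5.2** (Decomposition)**.** *Let $d\ge12$. For every law $\nu$ on $(\mathbb F_2^{d+1})^r$, the space can be partitioned into pieces and a remainder such that:*

1. *The remainder has $\nu$-mass at most $2^{-d/16}$.*
2. *Conditioning $\nu$ on any piece gives a regular law.*
3. *Under any law with independent uniform $u_1,\dots,u_r$, the union of the pieces of rank $k\ge1$ has probability at most $2^{-dk/8}$.*

*For uniform $\nu$, the whole space is one piece of rank zero.*

By item 3, each unit of rank will cost $\Omega(d)$ bits.

**What a unit of rank is worth.** One revealed example can multiply a likelihood by $1+\varepsilon$. Using this bound directly would lose a factor $1/\varepsilon$. We instead compare with a second experiment that has about twice the bias. Define
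$$\lambda=\operatorname{artanh}\varepsilon,\qquad \varepsilon'=\tanh2\lambda=\frac{2\varepsilon}{1+\varepsilon^2},\qquad T=\sum_{j=1}^r e_\theta(z_j),$$
$$W=\prod_j(1+\varepsilon e_\theta(z_j)),\qquad W'=\prod_j(1+\varepsilon' e_\theta(z_j)),$$
$$A_\mu(\theta)=\mathbb E_\mu\big[W\,\mathbf 1\{\lambda|T|\le t\}\big],\qquad A'_\mu(\theta)=\mathbb E_\mu W' .$$

**Lemma 5.3** (Doubling the bias)**.** *There is an absolute $c_0\in(0,1/10]$ with the following property. Let $\varepsilon\le1/4$, let $t$ be even with $2\le t\le d/(100\log(1/\varepsilon))$, and let $r\le c_0t/\varepsilon^2$. For all $\mu$ and $\theta$,*
$$A_\mu(\theta)^2\le e^{t}A'_\mu(\theta). \tag{2}$$
*If $\mu$ is regular of rank $k$, then for all $\theta$ outside an exceptional set of density at most $2^{-d/16}$,*
$$A_\mu(\theta)^2\le\exp(8k\varepsilon^2+7e^{-t})\,A'_\mu(\theta). \tag{3}$$
*The exceptional set is empty when $\mu$ is uniform.*

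Since $W'$ is itself a likelihood ratio, the factors $A'$ average to one over transcripts. A unit of rank is therefore worth only $O(\varepsilon^2)$ in log-likelihood. Identifying a secret takes $\Omega(d/\varepsilon^2)$ units, at $\Omega(d)$ bits each.

**Theorem 5.4** (Noisy parities)**.** *Let the secrets be independent and uniform. Suppose $\varepsilon\le1/4$, $n\le cGd/(\varepsilon^2\log(1/\varepsilon))$, and $d\ge C\log(1/\varepsilon)\log(2GB)$. Let a $B$-bit protocol output a list of at most four candidates for each secret, and let $\bar{\mathcal I}$ be its leakage averaged over the secrets. Then*
$$\frac1G\sum_{g=1}^G\Pr[\theta_g\text{ is on its list}]\le\frac{16000\,\varepsilon^2(\bar{\mathcal I}+1)}{Gd^2}+\frac1{10}.$$

For $G=1$ this gives the tight bound $\Omega(d^2/\varepsilon^2)$ for a single noisy parity. The proofs are in Appendices B–E.

## 6 Conclusion and Limitations

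For wide ReLU networks with polylogarithmically many input bits or more, free local search and interaction improve the worst-case error of Algorithm 1 by at most a factor $O(\sqrt{\log 2n})$. Larger savings must come from structure in the data, beyond its being i.i.d. across clients.

The results are worst-case and do not conflict with the experiments reported for BlackBoxFL. Our hard distributions have very noisy labels, and without noise, distributed boosting needs only logarithmic dependence on $1/\varepsilon$ (Balcan et al., 2012). We have not removed the logarithm multiplying $n$, and the i.i.d. result does not cover networks narrower than their input. The leakage bound is information-theoretic and assumes that clients share no secret keys. The bound on bits does not need that assumption, since shared keys can be made public.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been refereed or machine-checked.

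## A Extended Related Work

**Many examples per client.** Dagan & Shamir (2018) and Dudeja & Hsu (2024) prove interactive lower bounds for correlation detection and related problems with large local samples, when the signal is polynomially small in the dimension. For noisy parity, Garg et al. (2021) show that a streaming learner needs $\Omega(d^2/\varepsilon)$ memory or exponentially many examples, and they conjecture $d^2/\varepsilon^2$. Theorem 5.4 reaches that order for communication. It does not settle their streaming conjecture.

**Halfspaces.** Dagan et al. (2019) prove an $\Omega(d^2)$ one-way bound for finding a linear separator with small constant error. Theorem 4.4 allows interaction and obtains the factor $1/\varepsilon^2$, for nonseparable data. The communication cost of proper agnostic halfspace learning is also studied in arXiv:2612.31662.

**Borrowed techniques.** Lemma 5.2 adapts density-restoring partitions (Göös et al., 2017) and the affine decompositions of Raz (2016). Condition (R3) is related to the closure of linear systems in Efremenko et al. (2024). Stopping when the secret becomes exceptional follows the memory-sample literature, including Garg et al. (2021). Averaging $W'$ to one is a form of Wald's likelihood-ratio identity. The use of a PCP with split inputs in Appendix G is in the spirit of Abboud et al. (2017).

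## B Lemma 5.1 Proof

*Proof.* Let $G_1$ and $G_2$ be the largest powers of two not exceeding $w/4$ and $(L-2)\lfloor w/(4d)\rfloor$, respectively. Put $G=G_1G_2$. Then $(L-2)w^2/128\le Gd\le p$. The address has room for binary encodings of $a\in[G_1]$ and $b\in[G_2]$, and we set $g=(a,b)$. Hamming distance to a fixed string, written $\operatorname{dist}$, is affine in the input bits.

The first hidden layer copies the input and computes
$$o_{a'}=\operatorname{ReLU}(1-\operatorname{dist}(a,a'))=\mathbf 1\{a=a'\},\qquad a'\in[G_1].$$
Layers $2,\dots,L-1$ copy these units. Among these layers we distribute, at most $w/4$ per layer, the units
$$\operatorname{ReLU}\Big(\sum_{a'}\theta_{(a',b'),j}\,o_{a'}+u_j-1-\operatorname{dist}(b,b')\Big),\qquad b'\in[G_2],\ j\in[d].$$
Such a unit equals $\theta_{g,j}u_j$ if $b=b'$, and zero otherwise. One further unit per layer carries the sum of all earlier units of this kind. The width used is at most $m+w/2+1\le w$.

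The last hidden layer can thus read the integer $s=\sum_j\theta_{g,j}u_j\in[0,d]$. The network outputs
$$1-2\operatorname{ReLU}(s)+4\sum_{j=1}^{d-1}(-1)^{j+1}\operatorname{ReLU}(s-j)=(-1)^s .$$
All weights and biases are allowed by Assumption 2.1. □

## C Lemma 5.2 Proof

*Proof.* Put $D=d+1$. A *pattern* is a subspace $\mathcal C$ with a linear map $v:\mathcal C\to\mathbb F_2^D$. We identify it with the event that $z_S=v(S)$ for all $S\in\mathcal C$. Its weight is
$$\omega=\tfrac14\dim\mathcal C+\tfrac12|I|\le\tfrac34\dim\mathcal C .$$
Call a pattern *heavy* for a law if it has probability at least $2^{-D\omega}$. The trivial pattern is always heavy. It is the only heavy pattern for the uniform law.

While the unassigned set has $\nu$-mass above $2^{-d/16}$, condition $\nu$ on that set and choose a heavy pattern of largest dimension. Its intersection with the unassigned set is the next piece. Let $\mu$ be $\nu$ conditioned on this piece. Property (R1) is immediate.

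For (R2), suppose $S\notin\mathcal C$ and $\mu(z_S=v)\ge2^{-D/4}$. Adding this equation raises the weight by at least $1/4$. The result is a heavy pattern of larger dimension, a contradiction.

For (R3), let $X\subseteq J$ and $h=\dim\{S\in\mathcal C:S\subseteq X\}$, and suppose $h>|X|/2$. Adding all singletons of $X$ to $\mathcal C$ raises the dimension by $|X|-h$. This is positive because none of these singletons lies in $\mathcal C$. Some extension of $v$ has $\mu$-probability at least $2^{-D(|X|-h)}$, while the weight rises by at least $|X|/2>|X|-h$. We again obtain a heavy pattern of larger dimension.

Each piece of rank $k$ has $\nu$-mass at least $2^{-d/16-3Dk/4}$, so there are at most $2^{d/16+3Dk/4}$ of them. Each prescribes $k$ linearly independent sums of the $u_j$, an event of probability $2^{-dk}$ for independent uniform $u_j$. For $k\ge1$ and $d\ge12$, the product of these two quantities is at most $2^{-dk/8}$. □

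## D Lemma 5.3 Proof

*Proof.* The identity $(1+\varepsilon e)^2=(1+\varepsilon^2)(1+\varepsilon'e)$ for $e=\pm1$ gives $W^2=(1+\varepsilon^2)^rW'\le e^tW'$. By Cauchy–Schwarz,
$$A_\mu(\theta)^2\le\mu(\lambda|T|\le t)\,e^t A'_\mu(\theta), \tag{4}$$
which proves (2).

Now let $\mu$ be regular. Write $e_j=e_\theta(z_j)$ and $e_S=\prod_{j\in S}e_j=e_\theta(z_S)$. Split $T=T_I+T_J$, where $T_I$ is constant under $\mu$. The subspace $\mathcal C_J=\{S\in\mathcal C:S\subseteq J\}$ has dimension $k'=k-|I|$.

*Step 1 (exceptional secrets).* Call $\theta$ exceptional if $|\mathbb E_\mu e_S|>2^{-d/16}$ for some $S\notin\mathcal C$ with $|S|\le t$. No $\theta$ is exceptional for uniform $\mu$. For $S\notin\mathcal C$, Parseval's identity and (R2) give
$$\mathbb E_\theta(\mathbb E_\mu e_S)^2=\sum_u\big(\mu(z_S=(u,0))-\mu(z_S=(u,1))\big)^2\le2^{-d/4}.$$
The number of sets with $|S|\le t$ is at most
$$\sum_{j\le t}\frac{r^j}{j!}\le\varepsilon^{-2t}e^{r\varepsilon^2}\le\varepsilon^{-3t}\le2^{0.03d}. \tag{5}$$
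By Markov's inequality and a union bound, the exceptional density is at most $2^{0.03d-d/8}\le2^{-d/16}$. Fix a nonexceptional $\theta$.

*Step 2 (an affine model).* Let $U$ be uniform on the sign vectors $(e_j)_{j\in J}$ for which each $e_S$, $S\in\mathcal C_J$, takes its constant value under $\mu$. We claim that for $|\beta|<1$,
$$(1-\beta^2)^{k'}\le\rho_\beta:=\mathbb E_U\prod_{j\in J}(1+\beta e_j)\le(1+\beta^2)^{k'}. \tag{6}$$

Edmonds (1965) proved that a matroid on $J$ has two disjoint bases if $|X|\ge2(\operatorname{rk}J-\operatorname{rk}(J\setminus X))$ for all $X\subseteq J$. For the columns of a generator matrix of $\mathcal C_J$, this condition is exactly (R3). Let $J_1,J_2$ be disjoint bases. In particular, $k'\le|J|/2$.

Take independent signs of mean $\beta$ indexed by $J$, write them as bits, and apply the generator matrix. The density of the result relative to the uniform law on $\mathbb F_2^{k'}$, at the point that defines $U$, is $\rho_\beta$. The result is a sum of independent contributions from $J_1$, from $J_2$, and from the other columns. The first two have densities $f_1,f_2$ that are rearrangements of $\prod_{j=1}^{k'}(1+\beta e_j)$. Jensen's inequality and Cauchy–Schwarz give, at every point,
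$$(1-\beta^2)^{k'}=e^{\mathbb E\ln f_1+\mathbb E\ln f_2}\le f_1*f_2\le\|f_1\|_2\|f_2\|_2=(1+\beta^2)^{k'}.$$
Convolving with the third contribution preserves these bounds, which proves (6).

Consequently, for every real $s$,
$$1\le\mathbb E_Ue^{sT_J}=(\cosh s)^{|J|}\rho_{\tanh s}\le e^{rs^2}. \tag{7}$$
The lower bound is Jensen's inequality, since $\mathcal C_J$ contains no singleton and hence $\mathbb E_UT_J=0$.

*Step 3 (moment matching).* Let $x=sT_J$ with $s\in\{\lambda,2\lambda\}$, so $s\le1$. For $S\subseteq J$ with $|S|\le t$, we have $|\mathbb E_\mu e_S-\mathbb E_Ue_S|\le2^{-d/16}$. Expand the powers of $T_J$ and use (5) together with $t\le d/200$:
$$\sum_{j\le t}\frac{|\mathbb E_\mu x^j-\mathbb E_Ux^j|}{j!}\le2^{0.03d-d/16}\le e^{-4t}. \tag{8}$$
We also have $x^t/t!\le e^{-5t}\exp(e^5|x|)$. For small enough $c_0$, (7) therefore gives
$$\mathbb E_U\big[e^{|x|}x^t/t!\big]\le2e^{-5t}\exp\big((e^5+1)^2rs^2\big)\le e^{-4t}. \tag{9}$$
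Together, (8) and (9) imply $\mathbb E_\mu x^t/t!\le2e^{-4t}$.

Let $q(x)=\sum_{j<t}x^j/j!$. Since $t$ is even, Taylor's theorem gives
$$q(x)\le e^x\le q(x)+e^{\max(x,0)}x^t/t!.$$
Hence $e^x\mathbf 1\{x\le3t\}\le q(x)+e^{3t}x^t/t!$ for all real $x$. Taking expectations and using (7)–(9), we obtain
$$\mathbb E_\mu\big[e^{\lambda T_J}\mathbf 1\{\lambda T_J\le3t\}\big]\le(1+3e^{-t})\,\mathbb E_Ue^{\lambda T_J},\qquad \mathbb E_\mu e^{2\lambda T_J}\ge(1-2e^{-4t})\,\mathbb E_Ue^{2\lambda T_J}. \tag{10}$$

*Step 4 (conclusion).* Suppose first that $\lambda T_I<-2t$. Then $\lambda|T|\le t$ forces $\lambda T_J\ge t$. By the bound on the $t$-th moment, this has $\mu$-probability at most $2e^{-4t}$. So (4) gives $A_\mu^2\le A'_\mu$.

Otherwise $\lambda|T|\le t$ forces $\lambda T_J\le3t$. Let $W_I,W'_I$ be the constant factors of $W,W'$ indexed by $I$. Since $1+\varepsilon e_j=e^{\lambda e_j}/\cosh\lambda$, and likewise for $\varepsilon'$ and $2\lambda$, inequalities (10) give
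$$A_\mu\le(1+3e^{-t})W_I\rho_\varepsilon,\qquad A'_\mu\ge(1-2e^{-4t})W'_I\rho_{\varepsilon'}.$$
Now use $W_I^2=(1+\varepsilon^2)^{|I|}W_I'$, the bounds (6), and $\varepsilon'\le2\varepsilon\le1/2$:
$$\frac{A_\mu^2}{A'_\mu}\le\frac{(1+3e^{-t})^2}{1-2e^{-4t}}\cdot\frac{(1+\varepsilon^2)^{|I|+2k'}}{(1-\varepsilon'^2)^{k'}}\le\exp(7e^{-t}+8k\varepsilon^2).\qquad\square$$

## E Theorem 5.4 Proof

*Proof.* At most $B$ clients speak, and the clients are identically distributed. Relabeling them in order of first appearance preserves the joint law of the secrets, the transcript and the speakers' data, and it preserves the leakage. We may thus assume $K\le B$. Pad the protocol to length $B$ with constant bits. The claimed inequality is affine in the leakage, so we may also fix the public coins.

Let $t$ be the largest even integer at most $d/(100\log(1/\varepsilon))$. By hypothesis, $t\ge C'\log(2GB)$, where $C'$ can be made as large as needed. Put $r_0=c_0t/\varepsilon^2$. For small $c$ we have $n/G\le r_0/6$. By a Chernoff bound, every client has at most $r_0$ examples in every group, except with probability $BG\,2^{-r_0}\le1/30$.

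*Step 1 (posteriors and pieces).* Fix all addresses and a group $g$. Let $Z_{ig}$ be the tuple of pairs $(u,y)$ held by client $i$ in that group. Given the other secrets $\theta_{-g}$, let $Q$ be the experiment in which all $Z_{ig}$ are uniform and independent of the uniform secret $\theta_g$. The other groups are unchanged.

Given the data, the probability of a transcript prefix $\pi$ is a product of one factor per client. A client's factor changes only when that client speaks. Hence, under $Q$ and given $\pi$, the tuples $Z_{ig}$ are independent of each other and of $\theta_g$. Their laws $\nu_{ig\pi}$ depend on $\theta_{-g}$ but not on $\theta_g$, and $\nu_{ig\pi}$ changes only when client $i$ speaks.

Partition each $\nu_{ig\pi}$ by Lemma 5.2, using a fixed rule. Treat the remainder as an extra piece of rank zero for which every secret is exceptional. Let $k_{ig\tau}$ be the rank of the piece containing $Z_{ig}$ after $\tau$ bits, and put
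$$k_g=\sum_i\max_{\tau\le B}k_{ig\tau}.$$

*Step 2 (rank costs information).* Fix the secrets, the addresses and a complete transcript. This fixes all the partitions. Draw a fresh copy of the data from its true conditional law given the secrets and addresses, ignoring the transcript. The fresh tuples are independent and have uniform $u$'s. By item 3 of Lemma 5.2,
$$\mathbb E_{\rm fresh}\,2^{(d/16)\sum_gk_g}\le\Big(1+B\sum_{k\ge1}2^{-dk/16}\Big)^{KG}\le2 .$$

Apply the entropy inequality $\mathbb E_\alpha\Phi\le\mathrm{KL}(\alpha\|\beta)+\log\mathbb E_\beta2^\Phi$. Take $\alpha$ to be the joint law of transcript and data given the secrets and addresses, and $\beta$ the product of its marginals. The addresses are part of the examples, so the chain rule bounds the average divergence by $\bar{\mathcal I}$. Thus, in the true experiment,
$$\frac d{16}\,\mathbb E\sum_gk_g\le\bar{\mathcal I}+1 .$$
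With $k_0=d/(1000\varepsilon^2)$, Markov's inequality gives
$$\frac1G\sum_g\Pr[k_g>k_0]\le\frac{16000\,\varepsilon^2(\bar{\mathcal I}+1)}{Gd^2}. \tag{11}$$

*Step 3 (change of measure).* Fix $g$, the other secrets, and addresses for which all counts are at most $r_0$. The *cell* at time $\tau$ consists of the transcript prefix and the pieces containing $Z_{1g},\dots,Z_{Kg}$. Under $Q$, given the cell and $\theta_g$, these tuples are independent. The law $\mu_i$ of $Z_{ig}$ is $\nu_{ig\pi}$ conditioned on its piece.

Let $\sigma$ be the first time at which $\theta_g$ is exceptional for some client's piece. Then $\sigma\ge1$, because the initial laws are uniform. Let $F$ be the event that $k_g\le k_0$ and that every client's tuple satisfies $\lambda|T|\le t$. Put
$$\Gamma=\exp(8k_0\varepsilon^2+7Be^{-t}+t)\le\exp(0.013d+1)\le2^{d/40}.$$
We claim that for every event $E$ determined by $\theta_g$ and the cell at time $\tau$,
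$$\Pr[E\cap F\cap\{\sigma\ge\tau\}]\le\sqrt{\Gamma\,Q(E)}. \tag{12}$$

Let $E'\subseteq E$ be the part of $E$ on which the current ranks sum to at most $k_0$ and $\theta_g$ is exceptional for at most one client. This event is also determined by $\theta_g$ and the cell. Only one client's piece changes at time $\tau$, so $E\cap F\cap\{\sigma\ge\tau\}\subseteq E'$.

The true experiment has density $\prod_iW_i$ relative to $Q$. Conditioning on the cell and $\theta_g$ therefore bounds the left side of (12) by
$$\mathbb E_Q\Big[\mathbf 1_{E'}\prod_iA_{\mu_i}(\theta_g)\Big]\le Q(E)^{1/2}\Big(\mathbb E_Q\Big[\mathbf 1_{E'}\prod_iA_{\mu_i}(\theta_g)^2\Big]\Big)^{1/2}.$$
On $E'$, apply (2) to the exceptional client, if there is one, and (3) to the others. This gives $\prod_iA_{\mu_i}^2\le\Gamma\prod_iA'_{\mu_i}$. Finally,
$$\mathbb E_Q\prod_iA'_{\mu_i}(\theta_g)=\mathbb E_Q\prod_iW'_i=1,$$
which proves (12).

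*Step 4 (conclusion).* Let $E_\tau$ be the event that $\theta_g$ is exceptional at time $\tau$ for the client who just spoke. Under $Q$, the secret is uniform given the cell, and that client's tuple lies in the remainder with probability at most $2^{-d/16}$. Hence $Q(E_\tau)\le2^{1-d/16}$. Since $\{\sigma=\tau\}\subseteq E_\tau$, inequality (12) yields
$$\Pr[F\cap\{\sigma\le B\}]\le B\sqrt{\Gamma\,2^{1-d/16}}.$$
The event that $\theta_g$ is on its list has $Q$-probability at most $4\cdot2^{-d}$. Applying (12) at time $B$ gives
$$\Pr[F\cap\{\theta_g\text{ is on its list}\}]\le(B+1)\sqrt{\Gamma\,2^{1-d/16}}\le1/30 .$$

In the true experiment, each client's $\lambda T$ has mean in $[0,t/2]$, and $r_0\lambda^2\le t/8$. By Hoeffding's inequality, some client violates $\lambda|T|\le t$ with probability at most $2Be^{-t}\le1/30$. Adding the three terms $1/30$ to (11) proves the theorem. □

## F Theorem 4.1, Theorem 4.2, and Corollary 4.3 Proofs

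*Proof of Theorem 4.1.* Use the family of Lemma 5.1 with uniform secrets. Write predictions as $\pm1$, and let $\chi_\theta(u)=(-1)^{\langle\theta,u\rangle}$.

Within group $g$, a predictor $\hat h$ has excess error $\frac\varepsilon2(1-\mathbb E[\hat h\chi_{\theta_g}\mid g])$. List the $\theta$ with $\mathbb E[\hat h\chi_\theta\mid g]\ge1/2$. By Bessel's inequality there are at most four. If $\theta_g$ is not listed, the excess error in the group is at least $\varepsilon/4$. So the average probability of being listed is at least $1/2$. Theorem 5.4 now gives $\bar{\mathcal I}\ge cGd^2/\varepsilon^2\ge c'pm/\varepsilon^2$.

For cross-entropy, let $\hat s$ be the predicted mean of the $\pm1$ label. By Pinsker's inequality, the excess in group $g$ is at least $\frac12\mathbb E[(\hat s-\varepsilon\chi_{\theta_g})^2\mid g]$. Distinct functions $\varepsilon\chi_\theta$ are at $L_2$ distance $\sqrt2\,\varepsilon$, so at most one $\theta$ makes this quantity smaller than $\varepsilon^2/4$. List that $\theta$ and argue as before. □

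*Proof of Theorem 4.2.* The upper bound is (1). For the lower bound, put $M=\max\{p,\ n\log2n+B/m\}$.

Suppose $Kn\le M$. The family of Lemma 5.1 shatters $Gd$ points, one for each group and each basis vector $u$. For a class of VC dimension $V\ge2$, every learner with $N$ examples has worst-case expected excess error at least $c\min\{1,\sqrt{V/N}\}$ (Devroye et al., 1996, Chapter 14). Taking $N=Kn$ gives the claim.

Suppose $M<Kn$, and let $\varepsilon=c_1\sqrt{p/M}$ for a small constant $c_1$. Then $B\le mM=c_1^2pm/\varepsilon^2$. Since $n\log M=n\log n+n\log(M/n)\le2M$, we also have
$$n\log(1/\varepsilon)\le(1+\log(1/c_1))M=c_1^2(1+\log(1/c_1))\,p/\varepsilon^2 .$$
For small $c_1$, the conditions of Theorem 4.1 on $n$ and $m$ hold, while $B$ is below its bound. Hence $\mathcal R\ge\varepsilon/8$. □

*Proof of Corollary 4.3.* We may assume $B\le Nm$. By uniform convergence, the protocol has expected excess error at most $C_1\sqrt{p/N}$. Put $\varepsilon=8C_1\sqrt{p/N}$. The conditions on $N$, $K$ and $m$ give, respectively, $\varepsilon\le1/4$ and the two conditions of Theorem 4.1. That theorem yields $B\ge cpm/\varepsilon^2=c'Nm$. □

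## G Theorem 4.4 Proof

We use three published results.

- Deciding whether two subsets of an $R$-element set intersect takes $\Omega(R)$ bits of randomized communication (Razborov, 1992).
- There are systematic binary codes with constant rate, constant relative distance, and linear-size encoding circuits (Spielman, 1996).
- PCPs of proximity of quasilinear length exist (Ben-Sasson & Sudan, 2008; Dinur, 2007). Precisely, for each $\delta>0$ there is $\kappa>0$ such that every circuit of size $S$ has a system of constant-arity constraints, on its inputs and $S\operatorname{polylog}S$ auxiliary bits, with two properties. Every accepted input extends to an assignment that satisfies all constraints. Every assignment whose input part is at relative distance more than $\delta$ from all accepted inputs violates at least a $\kappa$ fraction of them.

*Proof. Step 1 (encoding set intersection).* Append a constant block of equal length to the code above. This gives $\mathrm{Enc}:\{0,1\}^b\to\{\pm1\}^\ell$, with $\ell=O(b)$, such that all words $\pm\mathrm{Enc}(x)$ are at pairwise relative distance at least a constant $\delta_0$. A circuit of size $O(b)$ accepts exactly the pairs $(\pm\mathrm{Enc}(x),\pm\mathrm{Enc}(x'))$ for which $x$ and $x'$ intersect.

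Take its constraint system for $\delta=\delta_0/4$. Call its variables $v=(v^1,v^2,v^{\rm aux})$, and let $\operatorname{viol}(v)$ be the fraction of violated constraints. For some $b=d/\operatorname{polylog}d$, there are at most $d/4$ variables.

Let $d_1=\lfloor d/4\rfloor$, and let $q\le d/4$ be chosen below. Client $k\in\{1,2\}$ holds a set of $d_12^qb$ possible elements, arranged in blocks $x^k_{j,a}\in\{0,1\}^b$ with $j\in[d_1]$ and $a\in\{\pm1\}^q$. Put $\gamma=(2^{q+1}\ln(2^{q+2}\ell))^{-1/2}$, or $\gamma=1$ if $q=0$. For $S\subseteq[q]$, write $a_S=\prod_{i\in S}a_i$.

By Hoeffding's inequality and a union bound, applied separately for each $j$, the client can choose signs in $E^k_{j,a}=\pm\mathrm{Enc}(x^k_{j,a})$ so that
$$\xi^k_j(S,i):=\gamma\sum_aa_S\,E^k_{j,a}(i)\in[-1,1]\qquad\text{for all }S\subseteq[q],\ i\in[\ell].$$

The neuron has weights $(w_0,s,a,v)$, with $s\in\mathbb R^{d_1}$ and $a\in\mathbb R^q$, and bias $w_*$. Let $\bar a,\bar v$ be the sign vectors of $a,v$. Draw $S$ and $i$ uniformly, and then draw $y\in\{\pm1\}^{d_1}$ with coordinate means $\xi^k_j(S,i)$. Define
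$$F_k=\mathbb E\big[\operatorname{sign}\langle s,y\rangle\;\bar a_S\;\bar v^k_i\big],\qquad F=F_1+F_2-\operatorname{viol}(\bar v)\le2 .$$

Call $s$ a *selector* if there are $j$ and $\sigma=\pm1$ with $\operatorname{sign}\langle s,y\rangle=\sigma y_j$ for all $y$. For a selector, orthogonality of the characters $a_S$ gives
$$F_k=\gamma\,\langle\sigma E^k_{j,\bar a},\bar v^k\rangle/\ell .$$

If the two sets intersect, then $F=2\gamma$ is attained with $s$ a basis vector and $a,v$ sign vectors.

Suppose they are disjoint and $s$ is a selector. The pair $\sigma(E^1_{j,\bar a},E^2_{j,\bar a})$ is at distance at least $\delta_0/2$ from every accepted input. So either $(\bar v^1,\bar v^2)$ is at distance at least $\delta_0/4$ from this pair, or $\operatorname{viol}(\bar v)\ge\kappa$. In both cases $F\le(2-\kappa')\gamma$, where $\kappa'=\min\{\kappa,\delta_0\}$.

*Step 2 (expressing $F$ through predictions).* A *test* is a constant plus a linear combination of the neuron's $\pm1$ predictions at integer points. Its *mass* is the sum of the absolute values of the coefficients.

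The test $N_0=\operatorname{sign}(w_0+w_*)-\operatorname{sign}(-w_0+w_*)$ equals $2$ or is at most $0$. If it equals $2$, then $w_0>0$ and $|w_*|\le w_0$. In that case rescale the neuron so that $w_0=\eta:=1/(100d)$. For a linear form $\phi$ in $(s,a,v)$ with coefficients in $\{0,\pm1\}$, every $\operatorname{sign}(\phi+w_*+j\eta)$ with $j\in\mathbb Z$ is then a prediction. This supplies two kinds of test.

- $\operatorname{pen}(\phi)\in\{0,1\}$ indicates that $\phi+w_*$ lies outside the two intervals of radius $\eta$ around $\pm1$. It has mass $2$. If it vanishes, then $\phi$ is within $2\eta$ of $\pm1$.
- Let $\phi_1,\dots,\phi_h$, with $h\le d$, be forms on disjoint variables. Let $\operatorname{par}$ be the $\pm1$-valued step function of $w_*+\sum_l\phi_l$ that changes sign at $h-1,h-3,\dots,1-h$ and equals $1$ above $h-1$. It has mass $h$. If all $\operatorname{pen}(\phi_l)$ vanish, it equals $\prod_l\operatorname{sign}\phi_l$.

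Expand $\operatorname{viol}$ in monomials. Then $F$ is a constant plus a sum of terms $\alpha\prod_{l\le h}\operatorname{sign}\phi_l$, with $h=O(q+1)$ and $\sum|\alpha|=O(1)$. Replace each term by
$$\alpha\operatorname{par}-2|\alpha|\sum_l\operatorname{pen}(\phi_l).$$
This never exceeds the original term. It equals the original term when $w_*=0$ and every $\phi_l=\pm1$.

Next subtract $8\,\mathbb E\operatorname{pen}(\langle s,y\rangle)$, with $y$ uniform. Finally add $C(q+1)(N_0-2)$. Call the resulting test $\widetilde F$. It has mass $O(q+1)$, and for large $C$ it is nonpositive unless $N_0=2$. If the sets intersect, it attains $2\gamma$.

We claim that $\widetilde F>0$ forces $s$ to be a selector. Indeed, it forces $N_0=2$ and $\mathbb E\operatorname{pen}(\langle s,y\rangle)<1/4$. For any $j\ne j'$, some two-dimensional subcube in directions $j,j'$ therefore has no penalized vertex. Taking differences along this subcube shows that $s_j$ is within $2\eta$ of $\{0,\pm1\}$ and that $|s_j|+|s_{j'}|\le1+2\eta$. So at most one coordinate is near $\pm1$, and the coordinates near zero have total magnitude at most $2\eta d=1/50$. One coordinate must be near $\pm1$, because some $|\langle s,y\rangle|\ge1-2\eta$. This proves the claim.

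Hence, for disjoint sets, every neuron has $\widetilde F\le(2-\kappa')\gamma$.

*Step 3 (datasets).* Give client 2 the terms that come from $F_2$, and give client 1 the rest. Each client can build its test alone, and both tests have mass at most $M=O(q+1)$.

A client turns a coefficient $\alpha$ at a point $x$ into the example $(x,\operatorname{sign}\alpha)$ with probability $|\alpha|/M$. It splits the remaining probability evenly between the two labels at the origin. Up to a constant known to the client, its test now equals $M(1-2\cdot\text{error})$. All coordinates of the points lie in $\{0,\pm1\}$, except one of magnitude $O(d^2)$.

Each client replaces its distribution by a dataset of a common size $O(d/\varepsilon^2)$ that preserves the error of every halfspace to within $\varepsilon$. Such a dataset exists by the VC theorem. The clients run the protocol and announce their test values at its output, using $O(\log(d/\varepsilon))$ bits. An $\varepsilon$-optimal output has $\widetilde F$ within $12M\varepsilon$ of its maximum. The clients therefore decide intersection whenever $24M\varepsilon\le\kappa'\gamma$.

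This inequality holds for $q=0$ when $\varepsilon\le c$. The largest $q$ that satisfies it has $2^q\ge\varepsilon^{-2}/\operatorname{polylog}(d/\varepsilon)$ and $q\le2\log(1/\varepsilon)\le d/4$. The protocol must thus send
$$\Omega(d_12^qb)-O(\log(d/\varepsilon))\ \ge\ \frac{d^2}{\varepsilon^2\log^C(d/\varepsilon)}$$
bits. □
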